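\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title[The critical radius for exit times]{The critical radius for the concentration of exit times around minimal varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be a closed Riemannian $n$-manifold with $\Ric_M\geq n-1$. Bessa, Gimeno and Palmer showed that the mean exit time from a tube around a closed embedded minimal hypersurface, of fixed radius below the focal distance, diverges with $n$. We treat possibly singular minimal varieties of codimension $q\geq1$, with no focal restriction.

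Suppose that the sectional curvature is at least $-\Lambda$, where $\Lambda\geq0$, and that $q/n\to0$ and $(q-1)\Lambda/n\to\beta\in[0,\infty]$. Then the critical radius is $\delta_*=\arctan(\frac{\pi}{2}\sqrt\beta)$. For a tube of fixed radius $\delta\in(\delta_*,\delta_*+\pi/2)$ and starting points away from its boundary, the mean exit time is at least $(\cos(\delta-\delta_*))^{-n+o(n)}$. When finite, it is asymptotically independent of the starting point, and the exit time is asymptotically exponential. For $\delta<\delta_*$ there are totally geodesic examples with mean exit time $O(1/n)$. In particular, the Ricci bound alone does not suffice in codimension two. The main tool is a Laplacian comparison that uses both curvature bounds at once.
\end{abstract}
\maketitle

\section{Introduction}

Throughout, $M$ is a closed connected Riemannian $n$-manifold with $\Ric_M\geq n-1$, and $X_t$ is the Brownian motion generated by its Laplacian $\Delta$. For an open set $\Omega\subset M$ put
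\[
\tau_\Omega=\inf\{t>0: X_t\notin\Omega\},\qquad E_\Omega(x)=\EE_x[\tau_\Omega]\in[0,\infty].
\]
We study the mean exit time $E_\Omega$ when $\Omega$ is the tube $T_\delta(\Sigma)=\{s<\delta\}$ around a closed set $\Sigma$, where $s=\dist(\cdot,\Sigma)$. For the equator of $\Sp^n$ and $\delta<\pi/2$ it equals
\[
\bar u_\delta(s)=\int_s^\delta\frac{\int_0^t\cos^{n-1}\sigma\,d\sigma}{\cos^{n-1}t}\,dt .
\]
Bessa, Gimeno and Palmer \cite{BGP} proved that this function diverges with $n$, while the two remaining caps are left in mean time $O(1/n)$. This is a Brownian counterpart of the concentration of measure \cite{MS}. They also proved that $E_{T_\delta(\Sigma)}\geq\bar u_\delta(s)$ for every closed embedded minimal hypersurface $\Sigma\subset M$, provided $\delta$ is below its minimal focal distance.

Two later papers work in the round sphere and keep the focal restriction. Gimeno and Palmer \cite{GP} deduce concentration of volume around minimal hypersurfaces. Gimeno and Torres-Valverde \cite{GT} extend the lower bound for the mean exit time to embedded minimal submanifolds of any codimension, and give an upper bound when the second fundamental form is small. They point out that in higher codimension the passage to manifolds with controlled Ricci curvature is a difficulty.

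We determine which lower curvature bound has to be added to $\Ric_M\geq n-1$ in higher codimension, and which radius is then needed. We also remove the assumptions on focal distance, embeddedness and smoothness. A \emph{minimal variety} of dimension $k\in\{1,\dots,n-1\}$ will mean the support of a nonzero stationary $k$-varifold. Images of closed minimal immersions are examples. By Almgren's theorem \cite{Alm}, every $M$ contains minimal varieties of every such dimension. We write
\[
q=n-k,\qquad p=q-1 .
\]
The notation $\Ric_k\geq k\kappa$ means that $\sum_{i=1}^k\sec(e_0,e_i)\geq k\kappa$ for all orthonormal $e_0,\dots,e_k$. Our standing hypothesis is
\begin{equation}\label{hyp}
\begin{gathered}
\Sigma\subset M\text{ is a minimal variety of dimension }k,\\
\Ric_M\geq n-1,\qquad \Ric_k\geq k\kappa,\qquad \kappa\leq1 .
\end{gathered}
\end{equation}
When $q=1$ we always take $\kappa=1$, so that the two curvature conditions coincide. When $q\geq2$ the constant $\kappa$ may be very negative.

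The comparison model is as follows. Let $\sn_\kappa$ solve $y''+\kappa y=0$, $y(0)=0$, $y'(0)=1$, and let $\cs_\kappa=\sn_\kappa'$. Define $\nu\geq1$ by $p\nu+k\kappa=n-1$, with $\nu=1$ if $q=1$. Put
\[
f=\sn_\nu,\qquad h=\cs_\kappa\qquad\text{on }[0,a],
\]
where $(0,a)$ is the largest interval on which $f$, $h$ and $(f/h)'$ are positive. If $h(a)=0$, set $R=a$. Otherwise $f'/f=h'/h$ at $a$. In that case we continue $f$ and $h$ as $C^1$ functions solving $y''+y=0$, up to their first common zero $R$. Finally, let
\[
J=f^ph^k,\qquad u_\delta(r)=\int_r^\delta\frac{\int_0^tJ}{J(t)}\,dt,
\]
and let $c\in[0,R)$ be the point where $J$ is largest. We shall see in Section \ref{tubes} that $R\leq c+\pi/2\leq\pi$ and that
\begin{equation}\label{cvalues}
\begin{gathered}
c=\arctan\sqrt{\frac pk}\ \text{ if }\kappa=1,\qquad
c=\frac\pi2\sqrt{\frac p{n-1}}\ \text{ if }\kappa=0,\\
c\leq\frac\pi2\sqrt{\frac{p(1+\Lambda)}k}\ \text{ if }\kappa=-\Lambda\leq0 .
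\end{gathered}
\end{equation}
Our first theorem says that, on average, the tube of radius $\delta>c$ holds the particle at least as long as the equatorial tube of radius $\delta-c$.

\begin{theorem}\label{thmA}
Assume \eqref{hyp}. Then $s\leq R$ on $M$, and the following hold for $0<\delta<R$.
\begin{itemize}
\item[i)] On $T_\delta(\Sigma)$ we have $E_{T_\delta(\Sigma)}\geq u_\delta(s)$. If $\delta>c$, then
\[
u_\delta(s)\geq\bar u_{\delta-c}(\max\{s-c,0\}).
\]
\item[ii)] On $\{s>\delta\}$ we have $E_{\{s>\delta\}}\leq\int_\delta^{s}J(t)^{-1}\big(\int_t^RJ\big)dt$. If $\delta>c$, then
\[
E_{\{s>\delta\}}\leq\frac1n\log\frac{\sin(s-c)}{\sin(\delta-c)} .
\]
\item[iii)] Let $n\geq3$ and let $\Sigma$ be a smooth closed embedded hypersurface. If $E_{T_\delta(\Sigma)}=u_\delta(s)$ at one point of the tube, then $\Sigma$ is totally geodesic, the metric of the tube is $ds^2+\cos^2(s)\,g_\Sigma$, and
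\[
\vol(\Sigma)\leq\vol(\Sp^{n-1}).
\]
If in addition these volumes are equal, then $M=\Sp^n$ and $\Sigma$ is an equator.
\end{itemize}
\end{theorem}

For $\kappa=1$ we have $J=\sin^p\cos^k$, and part i) contains the lower comparisons of \cite{BGP} and \cite{GT}. Part ii) carries the estimate for spherical caps over to $M$. Part iii) removes the factor $(1-2e^{-(n-1)\delta^2/2})^{-1}$ from the volume bound in \cite{BGP}.

The comparison extends to the whole Poisson hierarchy. Put $u_{\delta,0}=1$ and
\[
u_{\delta,j}(r)=j\int_r^\delta\frac{\int_0^tJ\,u_{\delta,j-1}}{J(t)}\,dt .
\]

\begin{cor}\label{corA}
Assume \eqref{hyp} and $0<\delta<R$. Then $\EE_x[\tau_{T_\delta(\Sigma)}^j]\geq u_{\delta,j}(s(x))$ for all $x\in T_\delta(\Sigma)$ and $j\geq1$.
\end{cor}

Theorem \ref{thmA} rests on a second variation argument of the type used by Heintze and Karcher \cite{HK}. For versions of their comparison under intermediate Ricci bounds see Chahine \cite{Ch} and Pan and Yi \cite{PY}. The closest estimate we know is that of Kwong, Lee and Ricci \cite[Corollary 2.7]{KLR}, which retains both a Ricci term and a $k$-Ricci term. For smooth $\Sigma$ and $\kappa=-\Lambda$ it bounds the normal Jacobian by $t^pe^{-(n-1)t^2/6}(1+\Lambda t^2/3)^k$. For $q=o(n)$ and large $\Lambda$, the last factor destroys the decay. In our model the bound on $\Ric_k$ is used only up to the radius $a$, which is small when $q=o(n)$ and $\kappa\leq0$. This is what allows $\Lambda$ to be large. For weak Laplacian bounds on the distance to singular minimal boundaries see Mondino and Semola \cite{MoS}. For Brownian estimates on the distance to a smooth submanifold beyond the cut locus see Thompson \cite{Th}.

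Our second theorem gives the asymptotic law of the exit time above the radius $c$. Its proof uses the classical principle that rare exits of a rapidly mixing process are nearly exponential; see Aldous and Brown \cite{AB}.

\begin{theorem}\label{thmB}
For every $d>0$ there are $C,\theta,n_0>0$, depending only on $d$, with the following property. Assume \eqref{hyp}, $n\geq n_0$ and $c+d\leq\delta<R$. Let $\tau$ be the exit time and $\lambda\geq0$ the first Dirichlet eigenvalue of $T_\delta(\Sigma)$. Then $\lambda\leq Ce^{-\theta n}$ and
\[
\big|e^{\lambda t}\,\PP_x(\tau>t)-1\big|\leq Ce^{-\theta n(\delta-s(x))}\qquad\text{for all }x\in T_\delta(\Sigma),\ t\geq0 .
\]
If $\lambda>0$, the same bound holds for $|\lambda^j\EE_x[\tau^j]/j!-1|$, for all $j\geq1$.
\end{theorem}

Thus the mean exit time, when finite, is asymptotic to the single value $1/\lambda$ outside a boundary layer of width of order $1/n$. This yields two-sided bounds that do not involve the second fundamental form. Let $V(r)=\vol\{s\geq r\}/\vol(M)$, and read $1/0$ as $\infty$.

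\begin{cor}\label{corB}
Under the hypotheses of Theorem \ref{thmB}, with $n_0$ large enough in terms of $d$, we have $V(\delta)\leq Ce^{-\theta n}$. Moreover, for $x\in\Sigma$ and $0<\eta<\delta$,
\[
\frac{\eta^2}{2}\Big(\frac1{V(\delta-\eta)}-1\Big)\leq E_{T_\delta(\Sigma)}(x)\leq\frac{2}{nV(\delta)} .
\]
\end{cor}

Our main result identifies the exact radius at which concentration begins. Given integers $q_n\geq1$ and numbers $\Lambda_n\geq0$, we call a sequence $(M_n,\Sigma_n)$, defined for large $n$, \emph{admissible} if $M_n$ is a closed connected $n$-manifold with
\[
\Ric_{M_n}\geq n-1,\qquad \sec_{M_n}\geq-\Lambda_n,
\]
and $\Sigma_n\subset M_n$ is a minimal variety of codimension $q_n$.

\begin{theorem}\label{thmC}
Suppose that $q_n/n\to0$ and $(q_n-1)\Lambda_n/n\to\beta\in[0,\infty]$. Put
\[
\delta_*=\arctan\Big(\frac\pi2\sqrt\beta\Big)\in[0,\pi/2].
\]
\begin{itemize}
\item[i)] Let $\delta_*<\delta<\delta_*+\pi/2$. For every admissible sequence and all points $x_n\in M_n$ with $n(\delta-s(x_n))\to+\infty$,
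\begin{equation}\label{rate}
\liminf_{n\to\infty}\frac1n\log E_{T_\delta(\Sigma_n)}(x_n)\geq-\log\cos(\delta-\delta_*).
\end{equation}
Moreover $\sup E_{\{s>\delta\}}=O(1/n)$, and the conclusions of Theorem \ref{thmB} hold for large $n$.
\item[ii)] Let $0<\delta<\delta_*$. There is an admissible sequence, with $\Sigma_n$ smooth, embedded and totally geodesic, such that $\sup E_{T_\delta(\Sigma_n)}=O(1/n)$.
\item[iii)] Suppose that $\beta=0$, or that $q_n\geq3$ for large $n$. Then, for each $\delta$ as in {\rm i)}, some admissible sequence gives equality in \eqref{rate}.
\end{itemize}
\end{theorem}

\begin{remark}
For hypersurfaces $\beta=0$ whatever $\Lambda_n$ is, so only the Ricci bound matters. In a fixed codimension $q\geq2$, the tubes of all fixed radii concentrate if $\sec\geq-o(n)$. No bound $\sec\geq-\varepsilon n$ with $\varepsilon>0$ is enough for this. Under the Ricci bound alone, concentration can fail in codimension two for any given $\delta<\pi/2$. Part {\rm i)} uses the sectional bound only through $\Ric_k\geq-k\Lambda_n$. We do not know whether the rate in \eqref{rate} is optimal when $q_n=2$ and $\beta>0$.
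\end{remark}

For nonnegative sectional curvature we also obtain the critical radius when the codimension is proportional to $n$.

\begin{cor}\label{corC}
If $\Lambda_n=0$ and $q_n/n\to\xi\in(0,1)$, then parts {\rm i)} and {\rm ii)} of Theorem \ref{thmC} hold with $\delta_*=\frac\pi2\sqrt\xi$.
\end{cor}

\section{Tubes around minimal varieties}\label{tubes}

We begin with the model. Put $H=J'/J=pf'/f+kh'/h$. This function is continuous on $(0,R)$, equals $p/r+O(r)$ near $0$, and tends to $-\infty$ at $R$. On both sides of $a$ we have $pf''/f+kh''/h=-(n-1)$. Since $p+k=n-1$,
\begin{equation}\label{riccati}
H'=-(n-1)-p\Big(\frac{f'}f\Big)^2-k\Big(\frac{h'}h\Big)^2\leq-(n-1)-\frac{H^2}{n-1}.
\end{equation}
So $J$ is log-concave, $c$ is the only zero of $H$, and $\arctan(H/(n-1))$ has derivative at most $-1$. It follows that $c\leq\pi/2$, that $R\leq c+\pi/2$, and that
\begin{equation}\label{Hbounds}
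\begin{aligned}
H(r)&\geq(n-1)\tan(c-r)&&\text{on }(0,c],\\
H(r)&\leq-(n-1)\tan(r-c)&&\text{on }[c,R).
\end{aligned}
\end{equation}
Integration gives
\begin{equation}\label{Jratio}
\frac{J(t_2)}{J(t_1)}\leq\Big(\frac{\cos(t_2-c)}{\cos(t_1-c)}\Big)^{n-1},\qquad c\leq t_1\leq t_2<R .
\end{equation}

If $\kappa=1$, then $H=p\cot r-k\tan r$ and $R=\pi/2$. If $q\geq2$ and $\kappa=-\Lambda\leq0$, then $a$ is the first positive solution of
\[
\sqrt\nu\cot(\sqrt\nu\,a)=\sqrt\Lambda\tanh(\sqrt\Lambda\,a)=:v,
\]
and $f'/f=h'/h=\tan(c-r)$ for $r\geq a$. Hence
\begin{equation}\label{cformula}
a\leq\frac{\pi}{2\sqrt\nu},\qquad c=a+\arctan v,\qquad R=c+\frac\pi2 .
\end{equation}
Together with $v\leq\Lambda a$ and $\nu\geq k(1+\Lambda)/p$, this proves \eqref{cvalues}.

Recall that a $k$-varifold is a Radon measure $\mathbf V$ on the bundle of tangent $k$-planes $\Pi$. It is stationary if $\int\operatorname{div}_\Pi Z\,d\mathbf V=0$ for every $C^1$ vector field $Z$. Its support in $M$ is the projection of the support of $\mathbf V$. Minimality enters our comparison only through the following form of White's maximum principle \cite{Wh}. We include the short proof.

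\begin{lemma}\label{maxpr}
Let $\Sigma$ be a minimal variety of dimension $k$, and let $F$ be $C^2$ near $y\in\Sigma$. If $F|_\Sigma$ has a local minimum at $y$, there is a $k$-plane $\Pi\subset\ker dF_y$ with $\tr_\Pi\Hess F\geq0$.
\end{lemma}

\begin{proof}
Assume $F(y)=0$, and ignore at first the condition $\Pi\subset\ker dF_y$. Suppose that $\tr_\Pi\Hess F<0$ for all $k$-planes at $y$. For small $\eta,\varrho>0$, the function $G=F+\eta\dist(y,\cdot)^2$ has $\tr_\Pi\Hess G<0$ for all $k$-planes over $B_\varrho(y)$, and $G\geq\eta\dist(y,\cdot)^2$ on $\Sigma\cap B_\varrho(y)$.

Take a smooth nonincreasing $\chi$ with $\chi(0)>0$ that vanishes on $[\eta\varrho^2/4,\infty)$. Let $Z$ be $\chi(G)\nabla G$ multiplied by a cutoff which is supported in $B_\varrho(y)$ and equals $1$ on $B_{3\varrho/4}(y)$. Then $Z$ vanishes near each point of $\Sigma$ at distance more than $\varrho/2$ from $y$. Over the other points of $\Sigma$,
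\[
\operatorname{div}_\Pi Z=\chi'(G)|\nabla^\Pi G|^2+\chi(G)\tr_\Pi\Hess G\leq0,
\]
with strict inequality near $y$. This contradicts stationarity.

Now apply what we have proved to $F-jF^2$, for $j\in\mathbb N$. We obtain $k$-planes $\Pi_j$ at $y$ with $\tr_{\Pi_j}\Hess F\geq2j|\nabla^{\Pi_j}F|^2$. Any limit plane has the required properties.
\end{proof}

A $C^2$ function $\zeta$ \emph{touches $w$ from below at $x$} if $\zeta\leq w$ near $x$ and $\zeta(x)=w(x)$. For continuous $w$ and $g$, we understand $\Delta w\leq g$ in the viscosity sense: $\Delta\zeta(x)\leq g(x)$ for all such $\zeta$ and $x$.

\begin{prop}\label{laplace}
Assume \eqref{hyp}. If $\zeta$ touches $s$ from below at $x\notin\Sigma$, then
\[
s(x)<R,\qquad|\nabla\zeta(x)|=1,\qquad\Delta\zeta(x)\leq H(s(x)).
\]
Moreover, $s\leq R$ on $M$.
\end{prop}

\begin{proof}
Let $\ell=s(x)$, and let $\gamma:[0,\ell]\to M$ be a unit speed geodesic from a nearest point $y\in\Sigma$ to $x$. Prolong it slightly. The function $\zeta(\gamma(t))-t$ has a local maximum at $\ell$, and $s$ is $1$-Lipschitz. Hence
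\begin{equation}\label{radialdir}
\nabla\zeta(x)=\gamma'(\ell),\qquad\Hess\zeta(\gamma'(\ell),\gamma'(\ell))\leq0 .
\end{equation}
For a continuous, piecewise smooth field $Y\perp\gamma'$ along $\gamma$, put
\[
Q(Y)=\int_0^\ell\big(|Y'|^2-\langle \mathrm{Rm}(Y,\gamma')\gamma',Y\rangle\big)dt-\Hess\zeta(Y(\ell),Y(\ell)).
\]
By the second variation formula, $Q(Y)$ is the second derivative at $\sigma=0$ of $\mathcal L(\sigma Y)$, where
\[
\mathcal L(Y)=\operatorname{length}\big(t\mapsto\exp_{\gamma(t)}Y(t)\big)-\zeta(\exp_xY(\ell)).
\]
We have $\mathcal L(0)=0$. Since $\zeta\leq s$, we also have $\mathcal L(Y)\geq0$ for every small field $Y$, normal or not, with $\exp_yY(0)\in\Sigma$.

Fix $\rho\in(0,R)$ with $\rho\leq\ell$, and define on $[0,\ell]$
\[
\varphi(t)=\frac{f(\min\{t,\rho\})}{f(\rho)},\qquad\psi(t)=\frac{h(\min\{t,\rho\})}{h(\rho)} .
\]
The quotient $f/h$ increases up to $a$ and is constant afterwards. Therefore
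\begin{equation}\label{order}
0\leq\varphi\leq\psi,\qquad\varphi=\psi\ \text{ on }[\min\{a,\rho\},\ell].
\end{equation}
As $\varphi(0)=0$, we have $Q(\varphi e)\geq0$ for every parallel field $e\perp\gamma'$.

Next write $z\in T_yM$ as $z=e(0)+z_0\gamma'(0)$, with $e\perp\gamma'$ parallel, and set
\[
F(\exp_yz)=\mathcal L\Big(\frac{\psi}{\psi(0)}\,e+z_0\Big(1-\frac t\ell\Big)\gamma'\Big).
\]
This defines a $C^2$ function near $y$, and $F|_\Sigma$ has a local minimum at $y$. The first variation formula and \eqref{radialdir} give $dF_y(z)=-z_0$. Also $\Hess F(e(0),e(0))=\psi(0)^{-2}Q(\psi e)$. By Lemma \ref{maxpr} there is a parallel orthonormal frame $e_1,\dots,e_{n-1}$ of $(\gamma')^\perp$ with $\sum_{i\leq k}Q(\psi e_i)\geq0$.

Add the inequalities $Q(\varphi e_i)\geq0$ for $i>k$, and put $K=\sum_{i\leq k}\sec(\gamma',e_i)$. Using \eqref{radialdir} and then \eqref{order}, we get
\begin{align*}
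\Delta\zeta(x)&\leq\int_0^\ell\big(p\varphi'^2+k\psi'^2-\varphi^2\Ric(\gamma',\gamma')-(\psi^2-\varphi^2)K\big)dt\\
&\leq\int_0^\ell\big(p\varphi'^2+k\psi'^2-(n-1)\varphi^2-k\kappa(\psi^2-\varphi^2)\big)dt .
\end{align*}
The last integrand is negative on $(\rho,\ell)$. On $(0,\rho)\setminus\{a\}$ it equals $(p\varphi\varphi'+k\psi\psi')'$. Before $a$ this follows from $p\nu+k\kappa=n-1$, and after $a$ it follows from $\varphi=\psi$ and $\varphi''=-\varphi$. The function $p\varphi\varphi'+k\psi\psi'$ is continuous on $[0,\rho)$ and vanishes at $0$. Thus $\Delta\zeta(x)\leq H(\rho)$.

If $\ell\geq R$, letting $\rho\to R$ gives a contradiction. So $\ell<R$, and we may take $\rho=\ell$.

Finally, suppose that a shortest geodesic $\gamma$ from $\Sigma$ had length greater than $R$. For small $\eta>0$, the function $R+\eta-\dist(\gamma(R+\eta),\cdot)$ would touch $s$ from below at $\gamma(R)$. We have just excluded this.
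\end{proof}

\begin{cor}\label{radial}
Assume \eqref{hyp} and $0<\delta<R$. Let $\Theta\in C^2[0,\delta]$ satisfy $\Theta'(0)=0$ and $\Theta'>0$ on $(0,\delta]$. Then
\[
\Delta(\Theta\circ s)\leq(\Theta''+H\Theta')\circ s\quad\text{in }T_\delta(\Sigma),
\]
where on $\Sigma$ the right side takes its limiting value $q\Theta''(0)$.
\end{cor}

\begin{proof}
Let $\zeta$ touch $\Theta\circ s$ from below at $x$. If $x\notin\Sigma$, apply Proposition \ref{laplace} to $\Theta^{-1}\circ\zeta$. If $x\in\Sigma$, then $\zeta\leq\Theta(\dist(x,\cdot))$ near $x$, so all eigenvalues of $\Hess\zeta(x)$ are at most $\Theta''(0)$. Also $\zeta|_\Sigma$ has a local maximum at $x$. Lemma \ref{maxpr} gives a $k$-plane $\Pi$ with $\tr_\Pi\Hess\zeta\leq0$, and hence $\Delta\zeta(x)\leq q\Theta''(0)$.
\end{proof}

The next lemma is Dynkin's formula for supersolutions. It needs no regularity of the boundary.

\begin{lemma}\label{dynkin}
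Let $\Omega\subset M$ be open, let $w,g$ be continuous on $\overline\Omega$, and suppose $\Delta w\leq g$ in $\Omega$. Then, for $x\in\Omega$, $t\geq0$ and $\tau=\tau_\Omega$,
\[
\EE_x[w(X_{t\wedge\tau})]\leq w(x)+\EE_x\int_0^{t\wedge\tau}g(X_\sigma)\,d\sigma .
\]
\end{lemma}

\begin{proof}
By exhaustion we may assume that $\partial\Omega$ is smooth or empty. By uniform approximation from above we may assume that $g$ is smooth. The function
\[
z(t,x)=\EE_x\Big[w(X_{t\wedge\tau})-\int_0^{t\wedge\tau}g(X_\sigma)\,d\sigma\Big]
\]
is then continuous on $[0,\infty)\times\overline\Omega$, equals $w$ on the parabolic boundary, and is a smooth solution of $\partial_tz=\Delta z-g$ inside. Suppose that $z-w-\varepsilon t$, with $\varepsilon>0$, has a positive maximum on $[0,t_0]\times\overline\Omega$. At the maximum point $\partial_tz\geq\varepsilon$. There $z(t,\cdot)$ minus a constant touches $w$ from below, so $\Delta z\leq g$. This is a contradiction, and therefore $z\leq w$.
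\end{proof}

\section{Proof of Theorem \ref{thmA}}

The bound $s\leq R$ is part of Proposition \ref{laplace}. Put
\[
\Phi(r)=\int_0^r\frac{\int_0^tJ}{J(t)}\,dt,\qquad\text{so that}\qquad u_\delta=\Phi(\delta)-\Phi,\quad\Phi''+H\Phi'=1 .
\]
The function $\Phi$ is $C^2$ on $[0,R)$, with $\Phi'(0)=0$ and $\Phi''(0)=1/q$. Corollary \ref{radial} gives $\Delta(\Phi\circ s)\leq1$. By Lemma \ref{dynkin}, the exit time $\tau$ of $T_\delta(\Sigma)$ satisfies
\begin{equation}\label{basic}
\Phi(\delta)\,\PP_x(\tau\leq t)\leq\Phi(s(x))+\EE_x[t\wedge\tau].
\end{equation}
We may assume $\EE_x[\tau]<\infty$. Letting $t\to\infty$ gives the first inequality in i). For the second, restrict both integrations in $u_\delta$ to values larger than $c$ and use \eqref{Jratio}.

To prove ii), let $\Psi(r)=\int_\delta^rJ(t)^{-1}(\int_t^RJ)\,dt$. This function is increasing and continuous on $[\delta,R]$, and $\Psi''+H\Psi'=-1$ on $[\delta,R)$. For $\varepsilon>0$ put $w=\Psi(s)+\varepsilon s\geq0$. A function touching $w$ from below at a point where $s=R$ would also touch $\Psi(R)+\varepsilon s$ from below, which Proposition \ref{laplace} forbids. At the other points we use that proposition and the monotonicity of $H$. We obtain
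\[
\Delta w\leq-1+\varepsilon H(\delta)\quad\text{in }\{s>\delta\}.
\]
Apply Lemma \ref{dynkin}, let $\varepsilon\to0$, and then let $t\to\infty$. This gives $E_{\{s>\delta\}}\leq\Psi(s)$. For $t>c$, inequality \eqref{Jratio} yields
\[
\Psi'(t)\leq\int_t^{c+\pi/2}\frac{\cos^{n-1}(\sigma-c)}{\cos^{n-1}(t-c)}\,\frac{\sin(\sigma-c)}{\sin(t-c)}\,d\sigma=\frac{\cot(t-c)}n ,
\]
and integration completes the proof of ii).

In iii), $\Sigma$ is connected by Frankel's theorem \cite{Fr}, and so is the tube. The function $E=E_{T_\delta(\Sigma)}$ is finite at one point. By Harnack's principle it is finite and smooth on the tube, with $\Delta E=-1$. Thus $w=E-u_\delta(s)$ satisfies $w\geq0$ and $\Delta w\leq0$. Lemma \ref{dynkin}, applied on small balls, shows that the zero set of $w$ is open. Hence $w\equiv0$.

It follows that $s=u_\delta^{-1}(E)$ is smooth on $\{0<s<\delta\}$, with $\Delta s=-(n-1)\tan s$. In particular the normal geodesics minimize up to length $\delta$. Bochner's formula gives
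\[
|\Hess s|^2=\frac{n-1}{\cos^2s}-\Ric(\nabla s,\nabla s)\leq\frac{(\Delta s)^2}{n-1}.
\]
This forces equality in the Cauchy--Schwarz inequality, so $\Hess s=-\tan(s)(g_M-ds^2)$. Therefore $\Sigma$ is totally geodesic and the metric of the tube is $ds^2+\cos^2(s)g_\Sigma$. Planes containing the normal direction have curvature $1$, so the Gauss equation gives $\Ric_\Sigma\geq n-2$. By Bishop's theorem, $\vol(\Sigma)\leq\vol(\Sp^{n-1})$, with equality only if $\Sigma$ is the unit sphere.

In that case $\Sigma$ is simply connected, hence two-sided. By Frankel's argument, a compact connected manifold with positive Ricci curvature and minimal boundary has connected boundary. So cutting $M$ along $\Sigma$ produces two components. Hang and Wang \cite{HW} proved that a compact $n$-manifold with $\Ric\geq n-1$, whose boundary is isometric to $\Sp^{n-1}$ and has nonnegative second fundamental form, is a hemisphere. This applies to both components and finishes the proof. \qed

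\subsection{Proof of Corollary \ref{corA}}
We use induction on $j$, the case $j=0$ being trivial. We may assume $\EE_x[\tau^j]<\infty$. The function $\Theta=-u_{\delta,j}$ satisfies the hypotheses of Corollary \ref{radial}, and $\Theta''+H\Theta'=ju_{\delta,j-1}$. Lemma \ref{dynkin} with $t\to\infty$, the induction hypothesis and the Markov property give
\[
u_{\delta,j}(s(x))\leq j\,\EE_x\!\int_0^\tau u_{\delta,j-1}(s(X_t))\,dt\leq j\,\EE_x\!\int_0^\tau(\tau-t)^{j-1}dt=\EE_x[\tau^j].
\]
\qed

\section{Proof of Theorem \ref{thmB}}

In this section $C$ and $\theta$ are positive constants that depend only on $d$ and may change from line to line. Note that $d\leq\delta-c<\pi/2$.

We first show that an early exit is unlikely. For $0<\eta<(\delta-c)/2$, Theorem \ref{thmA} i) gives
\begin{equation}\label{Philarge}
\Phi(\delta)\geq\bar u_{\delta-c}(0)\geq\eta^2\Big(\frac{\cos\eta}{\cos(\delta-c-\eta)}\Big)^{n-1}.
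\end{equation}
The choice $\eta=d/3$ shows that $1/\Phi(\delta)\leq Ce^{-\theta n}$.

Since $J$ is log-concave, $\Phi'(t)=\int_0^tJ(t-\sigma)J(t)^{-1}d\sigma$ is increasing. Put $r_0=\delta-d/2$ and $b=(n-1)\tan(d/2)$. By \eqref{Hbounds}, $(\log\Phi')'\geq-H\geq b$ on $[r_0,\delta]$. So for $r$ in this interval,
\[
\Phi(r)-\Phi(r_0)\leq e^{-b(\delta-r)}\int_{r_0}^r\Phi'(t+\delta-r)\,dt\leq e^{-b(\delta-r)}\Phi(\delta).
\]
Also $\Phi(r_0)\leq\pi\Phi'(r_0)$ and $\Phi(\delta)\geq\frac d4e^{bd/4}\Phi'(r_0)$. As $\delta\leq\pi$, we obtain
\begin{equation}\label{Phiratio}
\frac{\Phi(r)}{\Phi(\delta)}\leq e^{-b(\delta-r)}+\frac{4\pi}de^{-bd/4}\leq Ce^{-\theta n(\delta-r)},\qquad0\leq r\leq\delta .
\end{equation}
Now \eqref{basic} with $t=1$ gives
\begin{equation}\label{early}
\PP_x(\tau\leq1)\leq Ce^{-\theta n(\delta-s(x))}.
\end{equation}

Next we use mixing. Let $P_t=e^{t\Delta}$, and let $\mu$ be the normalized volume of $M$. Under $\Ric_M\geq n-1$, the reverse local Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} states that
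\[
\frac{e^{2(n-1)t}-1}{n-1}\,|\nabla P_tF|^2\leq P_t(F^2)-(P_tF)^2
\]
for bounded $F$. Since $\operatorname{diam}M\leq\pi$, every bounded measurable $F\geq0$ satisfies
\begin{equation}\label{mix}
\sup P_1F-\inf P_1F\leq\varepsilon\sup F,\qquad\varepsilon:=\frac\pi2\sqrt{\frac{n-1}{e^{2(n-1)}-1}} .
\end{equation}

Let $S_t(x)=\PP_x(\tau>t)$, extended by zero outside the tube, and let $m(t)=\sup S_t$. The spectral theorem gives $\int S_t\,d\mu\leq e^{-\lambda t}$, and the Markov property gives $S_{t+1}\leq P_1S_t$. By \eqref{mix},
\begin{equation}\label{recursion}
m(t+1)\leq e^{-\lambda t}+\varepsilon m(t).
\end{equation}
Suppose $\lambda>0$. Integrating \eqref{recursion} gives $(1-\varepsilon)\int_0^Tm\leq1+1/\lambda$ for every $T$. On the other hand $\int_0^\infty m\geq\Phi(\delta)$, by Theorem \ref{thmA} i) at a point of $\Sigma$. Hence $\lambda\leq Ce^{-\theta n}$ for large $n$. This also holds when $\lambda=0$. Consequently, for large $n$,
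\begin{equation}\label{Adef}
A:=e^{-\lambda}-\varepsilon\geq1-Ce^{-\theta n}\geq\tfrac12 .
\end{equation}

We claim that
\begin{equation}\label{sandwich}
A-\PP_x(\tau\leq1)\leq e^{\lambda t}S_t(x)\leq1/A,\qquad x\in T_\delta(\Sigma),\ t\geq0.
\end{equation}
The upper bound holds for $t\leq1$ because $A\leq e^{-\lambda}$. It passes from $t$ to $t+1$ by \eqref{recursion}, since $1+\varepsilon/A=e^{-\lambda}/A$.

For the lower bound, let $\phi\geq0$ be a first Dirichlet eigenfunction, extended by zero. On the tube,
\[
e^{-\lambda t}\phi(x)=\EE_x[\phi(X_t);\tau>t].
\]
Thus $\phi\leq e^\lambda P_1\phi$ is bounded, and we normalize it by $\sup\phi=1$. Then $\phi\leq e^{\lambda t}S_t$ and $\sup P_1\phi\geq e^{-\lambda}$. By \eqref{mix}, $P_1\phi\geq A$ everywhere. Therefore
\[
e^{\lambda t}S_t(x)\geq\phi(x)\geq\EE_x[\phi(X_1);\tau>1]\geq A-\PP_x(\tau\leq1),
\]
which proves \eqref{sandwich}.

The estimate for $\PP_x(\tau>t)$ follows from \eqref{early}, \eqref{Adef} and \eqref{sandwich}. The estimate for the moments follows from $\EE_x[\tau^j]=\int_0^\infty jt^{j-1}S_t(x)\,dt$. \qed

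\subsection{Proof of Corollary \ref{corB}}
By Lichnerowicz's theorem, the first nonzero eigenvalue of $M$ is at least $n$. Together with the Cauchy--Schwarz inequality, this gives
\[
\lambda\int\phi^2d\mu\geq n\Big(\int\phi^2d\mu-\Big(\int\phi\,d\mu\Big)^2\Big)\geq nV(\delta)\int\phi^2d\mu .
\]
So $nV(\delta)\leq\lambda\leq Ce^{-\theta n}$. The test function $\min\{1,(\delta-s)/\eta\}$ on the tube gives
\[
\lambda\leq\frac{V(\delta-\eta)}{\eta^2(1-V(\delta-\eta))}.
\]
Finally, since $\delta\geq d$, Theorem \ref{thmB} shows that $1/(2\lambda)\leq E_{T_\delta(\Sigma)}\leq2/\lambda$ on $\Sigma$ for large $n$. \qed

\section{Proof of Theorem \ref{thmC}}

We drop the index $n$ where possible. Take $\kappa=-\Lambda$ if $q\geq2$, and $\kappa=1$ if $q=1$. In both cases $R=c+\pi/2$. We claim that
\begin{equation}\label{climit}
c\longrightarrow\delta_* .
\end{equation}
For $\beta=0$ this follows from \eqref{cvalues}. If $\beta>0$, then $p\geq1$ for large $n$, and $\Lambda\to\infty$ because $p/n\to0$. Thus $\nu\sim k\Lambda/p$, and
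\[
\nu\to\infty,\qquad\Lambda/\nu\to0,\qquad\Lambda^2/\nu\to\beta .
\]
By \eqref{cformula}, $a\to0$ and $\sqrt\Lambda\,a\to0$, so $v\sim\Lambda a$. Also $0\leq\cot(\sqrt\nu\,a)=v/\sqrt\nu\leq\pi\Lambda/(2\nu)\to0$, so $\sqrt\nu\,a\to\pi/2$. Hence $v\to\frac\pi2\sqrt\beta$, and \eqref{climit} follows from \eqref{cformula}.

Let $\delta$ be as in i), and put $d=(\delta-\delta_*)/2$. For large $n$ we have $c+d\leq\delta<R$, so Theorems \ref{thmA} and \ref{thmB} apply. By \eqref{Phiratio},
\[
E_{T_\delta(\Sigma)}(x_n)\geq\Phi(\delta)-\Phi(s(x_n))=(1-o(1))\Phi(\delta).
\]
Use \eqref{Philarge}, let $n\to\infty$, and then let $\eta\to0$. This proves \eqref{rate}. The bound on $E_{\{s>\delta\}}$ is Theorem \ref{thmA} ii). This proves i).

For a totally geodesic $\Sp^k\subset\Sp^n$, the mean exit time is $u_\delta(s)$ with $J=\sin^p\cos^k$. It is at most $\delta^2\cos^{-k}\delta$, which proves iii) when $\beta=0$. From now on $\beta>0$ and $n$ is large.

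\medskip
\noindent\emph{The form of the examples.}
To leave room for smoothing we put $\Lambda=\Lambda_n-1$, and let $\nu,a,v,c$ refer to this value. Since $\Lambda_n\to\infty$, this does not change $\beta$ or \eqref{climit}. We use metrics
\[
dr^2+\tilde f(r)^2g_{\Sp^p}+\varepsilon^2\tilde h(r)^2g_{\Sp^k},\qquad0\leq r\leq L,
\]
with $\varepsilon>0$ small and $(\tilde f,\tilde h)=(\sn_\nu,\cs_{-\Lambda})$ near $0$. Such a metric is smooth at $r=0$. The set $\Sigma=\{r=0\}$ is a totally geodesic $k$-sphere, and $s=r$. With $\tilde J=\tilde f^p\tilde h^k$, solving the radial Poisson equation gives
\begin{equation}\label{exampleE}
\sup E_{T_\delta(\Sigma)}=\int_0^\delta\frac{\int_0^t\tilde J}{\tilde J(t)}\,dt,\qquad\delta<L .
\end{equation}
The curvature operator is diagonal (see \cite[Section 4.2]{Pe}), with eigenvalues
\begin{gather*}
K_1=-\frac{\tilde f''}{\tilde f},\qquad K_2=-\frac{\tilde h''}{\tilde h},\qquad K_3=-\frac{\tilde f'\tilde h'}{\tilde f\tilde h},\\
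K_4=\frac{1-\tilde f'^2}{\tilde f^2},\qquad K_5=\frac{\varepsilon^{-2}-\tilde h'^2}{\tilde h^2},
\end{gather*}
where $K_4$ occurs only if $p\geq2$. The eigenvalues of the Ricci tensor are
\[
\rho_1=pK_1+kK_2,\quad\rho_2=K_1+(p-1)K_4+kK_3,\quad\rho_3=K_2+pK_3+(k-1)K_5 .
\]
We shall construct $C^1$, piecewise smooth functions $\tilde f,\tilde h$ with all $K_i\geq-\Lambda$ and all $\rho_i\geq n-1$. On a closed interval where $\tilde h>0$ and the functions do not depend on $\varepsilon$, the conditions on $K_5$ and $\rho_3$ hold once $\varepsilon$ is small.

Such functions suffice. Near each junction, replace $\tilde f,\tilde h$ by their mollifications, patched in with a fixed cutoff. The new functions converge in $C^1$. Up to an error $o(1)$, their pair of second derivatives is an average of nearby values of $(\tilde f'',\tilde h'')$. The $K_i$ are affine in this pair, with coefficients continuous in $(\tilde f,\tilde h,\tilde f',\tilde h')$. So for any $\eta>0$ we get a smooth metric with $\Ric\geq(1-\eta)(n-1)$ and $\sec\geq-\Lambda-\eta$. Multiply this metric by $1-\eta$. If $\eta$ and the mollification scale are small enough, depending on $n$, the result is admissible, and the value of \eqref{exampleE} changes by a factor of at most $2$.

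Both examples begin with the pair $(\sn_\nu,\cs_{-\Lambda})$. On $(0,\pi/\sqrt\nu)$ its logarithmic derivatives satisfy
\[
U:=\sqrt\nu\cot(\sqrt\nu\,r)\leq1/r,\qquad0\leq W:=\sqrt\Lambda\tanh(\sqrt\Lambda\,r)\leq\Lambda r .
\]
For this pair $K_1=K_4=\nu$, $K_2=-\Lambda$ and $K_3=-UW\geq-\Lambda$. Hence $\rho_2\geq\rho_1=p\nu-k\Lambda=n-1$, as required.

\medskip
\noindent\emph{The example for} ii).
Let $0<\delta<\delta_*$ and $\sigma=(\delta_*-\delta)/2$. Choose $a_1\in(\frac{\pi}{2\sqrt\nu},\frac\pi{\sqrt\nu})$ with $U(a_1)W(a_1)=-1$, and put $c_1=a_1+\arctan W(a_1)$. As $W$ is increasing, $c_1\geq c$. So $a_1<\delta<r_1:=c_1-\sigma$ for large $n$. Take $(\tilde f,\tilde h)=(\sn_\nu,\cs_{-\Lambda})$ on $[0,a_1]$, and
\[
\tilde f=\alpha\sin(c_1-r),\qquad\tilde h=\alpha_1\cos(c_1-r)\qquad\text{on }[a_1,r_1].
\]
The logarithmic derivatives match at $a_1$, so suitable $\alpha,\alpha_1>0$ make both functions $C^1$. At $a_1$ we have $\alpha^2=\tilde f^2+\tilde f'^2\leq\nu\tilde f^2+\tilde f'^2=1$. Thus $K_1=K_2=K_3=1$ and $K_4\geq1$ on $[a_1,r_1]$.

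It remains to close the manifold. Put
\[
\hat\nu=\frac{1-\alpha^2\cos^2\sigma}{\alpha^2\sin^2\sigma}\geq1 .
\]
There is $t_1\in(0,\pi/(2\sqrt{\hat\nu}))$ with $\sn_{\hat\nu}(t_1)=\alpha\sin\sigma$ and $\cs_{\hat\nu}(t_1)=\alpha\cos\sigma$. Since $\cot\sigma=\sqrt{\hat\nu}\cot(\sqrt{\hat\nu}\,t_1)\leq\cot t_1$, we have $t_1\leq\sigma$. Hence there is $\hat\kappa\geq1$ with $\sqrt{\hat\kappa}\,t_1<\pi/2$ and $\sqrt{\hat\kappa}\tan(\sqrt{\hat\kappa}\,t_1)=\tan\sigma$. Set $L=r_1+t_1$ and
\[
\tilde f=\sn_{\hat\nu}(L-r),\qquad\tilde h=\alpha_2\cs_{\hat\kappa}(L-r)\qquad\text{on }[r_1,L],
\]
with $\alpha_2>0$ chosen to make $\tilde h$ continuous. Both functions are then $C^1$, and the metric closes smoothly at $L$, on the manifold $\Sp^q\times\Sp^k$. On this last piece $K_1=K_4=\hat\nu$, $K_2=\hat\kappa$, and
\[
K_3=\sqrt{\hat\nu\hat\kappa}\;\frac{\tan(\sqrt{\hat\kappa}\,t)}{\tan(\sqrt{\hat\nu}\,t)},\qquad t=L-r .
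\]
The logarithmic derivative of this function has constant sign, because $x/\sin x$ increases on $(0,\pi)$. Its values at the ends are $\hat\kappa$ and $1$, so $K_3\geq1$. All the curvature conditions therefore hold.

On $(0,\delta]$ we have $\rho_1=n-1$, so $\tilde H=\tilde J'/\tilde J$ decreases there, as in \eqref{riccati}. Moreover,
\[
\tilde H(\delta)=k\tan(c_1-\delta)-p\cot(c_1-\delta)\geq k\tan\sigma-p\cot\sigma\geq\frac n2\tan\sigma
\]
for large $n$. Hence $\int_0^t\tilde J\leq\tilde J(t)/\tilde H(\delta)$ for $t\leq\delta$. So \eqref{exampleE} is at most $\delta/\tilde H(\delta)=O(1/n)$, which proves ii).

\medskip
\noindent\emph{The example for} iii).
Now $p\geq2$ and $\delta_*<\delta<\delta_*+\pi/2$. On $[0,c]$ we take the model functions $(\tilde f,\tilde h)=(f,h)$. On $[a,c]$ we have $f=\alpha\cos(c-r)$, where
\[
\alpha^2=f(a)^2+f'(a)^2=\frac{1+v^2}{\nu+v^2}\leq\frac p{k\Lambda}+\frac{\pi^2p^2}{4k^2}.
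\]
Here we used $\nu\geq k\Lambda/p$ and $v\leq\pi\Lambda/(2\sqrt\nu)$. Since $p-1\geq p/2$, $\Lambda\to\infty$ and $p/n\to0$, it follows that
\begin{equation}\label{alphasmall}
(p-1)\alpha^{-2}\geq n-1\quad\text{for large }n .
\end{equation}
On $[a,c]$ we have $K_1=K_2=1$, $K_4\geq1$ and $K_3=-\tan^2(c-r)\geq-v^2\geq-\Lambda$. Also $\rho_1=n-1$, and \eqref{alphasmall} gives
\[
\rho_2=1+\frac{(p-1)\alpha^{-2}-(n-2)\sin^2(c-r)}{\cos^2(c-r)}\geq n-1 .
\]

Put $\omega=\sqrt{(n-1)/k}$, so that $\omega\to1$. Fix $r_1\in(\delta,\delta_*+\pi/2)$. For large $n$ we have $c<\delta$ and $\omega(r_1-c)<\pi/2$. Take
\[
\tilde f=\alpha,\qquad\tilde h=h(c)\cos(\omega(r-c))\qquad\text{on }[c,r_1].
\]
There $K_1,\dots,K_4\geq0$, $\rho_1=n-1$ and $\rho_2=(p-1)\alpha^{-2}\geq n-1$.

Choose $\varepsilon$ so small that the conditions on $K_5$ and $\rho_3$ hold on $[0,r_1]$ and $\hat\nu:=K_5(r_1)\geq\omega^2$. There is $t_1\in(0,\pi/(2\sqrt{\hat\nu}))$ with $\sn_{\hat\nu}(t_1)=\varepsilon\tilde h(r_1)$ and $\cs_{\hat\nu}(t_1)=-\varepsilon\tilde h'(r_1)$. Put $L=r_1+t_1$, and take $\tilde f=\alpha$ and $\varepsilon\tilde h=\sn_{\hat\nu}(L-r)$ on $[r_1,L]$. This piece is the product of a round $p$-sphere and a $(k+1)$-dimensional spherical cap, so it closes the manifold. It has nonnegative sectional curvature, and its Ricci eigenvalues $(p-1)\alpha^{-2}$ and $k\hat\nu$ are at least $n-1$.

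The function $\tilde J$ increases on $[0,c]$ and decreases on $[c,\delta]$. So \eqref{exampleE} is at most
\[
\delta^2\,\frac{\tilde J(c)}{\tilde J(\delta)}=\delta^2\cos^{-k}(\omega(\delta-c))=(\cos(\delta-\delta_*))^{-n+o(n)} .
\]
Together with i), this proves iii). \qed

\subsection{Proof of Corollary \ref{corC}}
With $\kappa=0$ we have $c=\frac\pi2\sqrt{p/(n-1)}\to\frac\pi2\sqrt\xi$ and $R=c+\pi/2$. The proof of i) used nothing else about the sequence.

For ii), let $M$ be the product of round spheres of dimensions $q$ and $k$, each scaled to have Ricci curvature $n-1$. Let $\Sigma$ be a point of the first factor times the second factor. The first factor has curvature $\nu$, so $E_{T_\delta(\Sigma)}=u_\delta(s)$ for $\delta<c$. By \eqref{Hbounds}, for fixed $\delta<\frac\pi2\sqrt\xi$ and large $n$,
\[
\sup E_{T_\delta(\Sigma)}\leq\frac{\delta}{H(\delta)}\leq\frac{\delta}{(n-1)\tan(c-\delta)}=O(1/n).
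\]
\qed

\begin{thebibliography}{99}

\bibitem{AB} D. J. Aldous, M. Brown, {\em Inequalities for rare events in time-reversible Markov chains. I.} In Stochastic Inequalities, IMS Lecture Notes Monogr. Ser. \textbf{22} (1992), 1--16.

\bibitem{Alm} F. J. Almgren, {\em The theory of varifolds.} Mimeographed notes, Princeton (1965).

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, {\em Analysis and Geometry of Markov Diffusion Operators.} Grundlehren Math. Wiss. \textbf{348}, Springer (2014).

\bibitem{BGP} G. P. Bessa, V. Gimeno i Garcia, V. Palmer, {\em Concentration of mean exit times.} arXiv:2504.21599 (2025).

\bibitem{Ch} Y. K. Chahine, {\em Volume estimates for tubes around submanifolds using integral curvature bounds.} arXiv:1810.01935 (2018).

\bibitem{Fr} T. Frankel, {\em On the fundamental group of a compact minimal submanifold.} Ann. of Math. (2) \textbf{83} (1966), 68--73.

\bibitem{GP} V. Gimeno i Garcia, V. Palmer, {\em Measure concentration around minimal hypersurfaces.} arXiv:2610.05056 (2026).

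\bibitem{GT} V. Gimeno i Garcia, M. Torres-Valverde, {\em Minimal tubes of the sphere as the dimension grows: volume and explosion of the mean exit time.} arXiv:2610.08222 (2026).

\bibitem{HW} F. Hang, X. Wang, {\em Rigidity theorems for compact manifolds with boundary and positive Ricci curvature.} J. Geom. Anal. \textbf{19} (2009), 628--642.

\bibitem{HK} E. Heintze, H. Karcher, {\em A general comparison theorem with applications to volume estimates for submanifolds.} Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{11} (1978), 451--470.

\bibitem{KLR} K.-K. Kwong, J. Lee, F. Ricci, {\em Jacobian estimates and geometric inequalities under intermediate Ricci curvature.} arXiv:2609.13690 (2026).

\bibitem{MS} V. D. Milman, G. Schechtman, {\em Asymptotic Theory of Finite Dimensional Normed Spaces.} Lecture Notes in Math. \textbf{1200}, Springer (1986).

\bibitem{MoS} A. Mondino, D. Semola, {\em Weak Laplacian bounds and minimal boundaries in non-smooth spaces with Ricci curvature lower bounds.} arXiv:2107.12344 (2021).

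\bibitem{PY} S. Pan, C. Yi, {\em A comparison theorem with applications to sharp geometric inequalities for submanifolds.} arXiv:2605.06074 (2026).

\bibitem{Pe} P. Petersen, {\em Riemannian Geometry,} third ed. Grad. Texts in Math. \textbf{171}, Springer (2016).

\bibitem{Th} J. Thompson, {\em Brownian motion and the distance to a submanifold.} arXiv:1505.07445 (2015).

\bibitem{Wh} B. White, {\em The maximum principle for minimal varieties of arbitrary codimension.} Comm. Anal. Geom. \textbf{18} (2010), 421--432.

\end{thebibliography}
\end{document}
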